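# On the Convergence of Randomly Masked Training: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout, multi-sample dropout and Independent Subnet Training all update a network through randomly drawn subnetworks. Liao and Kyrillidis (2022) showed that, for a wide ReLU network with one hidden layer, such training reduces the regression loss at a linear rate until it reaches an error floor.

We give a short, self-contained proof of their main theorem. It rests on one inequality for a round of training, valid for every draw of the masks, and it needs no convergence analysis of the subnetworks. The same argument handles Bernoulli and categorical masks. It also removes one term from the width requirement and one from the error floor.

## 1 Introduction

Several training methods never compute the gradient of the full model. In each round they draw $p$ subnetworks, run $\tau$ gradient steps on each, and merge the results. Liao and Kyrillidis (2022), henceforth LK, analyzed this scheme in the neural tangent kernel (NTK) regime. They bound the kernel of every subnetwork and prove by induction that every subnetwork converges. They then place that induction inside a second one over rounds, separately for each of two mask distributions. The analysis uses 26 lemmas. We ask:

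> *Can one prove that the whole network converges without proving that any subnetwork does?*

**Challenges.** There are three obstacles.

1. Each subnetwork follows its own trajectory between merges. At the step size of the theorem, however, its residual changes so little in one round that a Lipschitz bound suffices.
2. The residual that updates a neuron is correlated with that neuron's mask. Removing the neuron's own contribution leaves noise that is centered and independent of its mask.
3. Unlucky masks can move the weights out of the NTK regime, and the expected loss includes these outcomes. We show that they are rare enough for a crude bound on the loss to suffice.

**Motivation and connection to existing methods.** The case $p=\tau=1$ is dropout (Srivastava et al., 2014), and $\tau=1$ is multi-sample dropout (Inoue, 2019). Several local steps on disjoint subnetworks give Independent Subnet Training, or IST (Yuan et al., 2019).

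**Contributions.**

- We prove the main theorem of LK (their Theorem 3) from four elementary lemmas. The probabilistic tools are the inequalities of Markov, Chebyshev and Hoeffding.
- The failure probability concerns only the initialization. The expectation runs over all mask sequences.
- The proof allows any dependence between the masks that different workers give to the same neuron. Categorical masks therefore need no separate argument.

**Main statement** (*Informal*). *Suppose that neurons are masked independently of one another, the network is wide, and the step size is small. Then the expected loss contracts by a fixed factor per round, down to a floor proportional to the variance of a mask entry.*

## 2 Related Works

**Convergence of Wide Networks.** The NTK is due to Jacot et al. (2018). From Du et al. (2019) we take the standard plan: bound the kernel at initialization, count the activations that can change sign, and show that the weights move little. Writing a difference of ReLUs with a diagonal matrix is also a known device; see Allen-Zhu et al. (2019). Nguyen (2021) gives a short proof for unmasked training, but trains the output layer, which is frozen here. *Our proof needs no lower bound on the kernel of an individual subnetwork.*

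**Theory of Dropout.** Mianjy and Arora (2020) treat classification, and Kolomvaki et al. (2026) treat Gaussian masks on the inputs. Wei et al. (2020) separate the bias of dropout from its noise. In a mean-field limit with smooth features, Chizat et al. (2025) distinguish three effects: masking of the update, propagation noise, and a penalty. *Our identity (7) makes the same split, at finite width and with several workers.*

**Distributed Subnetwork Training.** LK is the closest work, and we know of no other proof of their theorem. We keep their idea of averaging residuals over the workers that share a neuron, and their use of a reciprocal binomial moment. Dun et al. (2022) study an asynchronous variant, and Shulgin and Richtárik (2023) study IST on quadratic models. Treating local steps as a small drift is standard for local SGD (Stich, 2019) and is one ingredient in LK. *Here the drift bound is all that we need about local training.*

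## 3 The Masked Training Scheme

We write $[a]=\{1,\dots,a\}$, and $v^{(i)}$ for the $i$-th entry of a vector $v$. Rounds are indexed by $k$, local steps by $t$, workers by $l\in[p]$, and neurons by $r\in[m]$.

### 3.1 Network and Data

Let $X\in\mathbb R^{n\times d}$ have rows $x_1,\dots,x_n$, and let $y\in\mathbb R^n$ hold the labels.

**Assumption 1.** Every input has $\|x_i\|_2=1$, no two inputs are parallel, and the labels are bounded in absolute value by a constant $C\ge1$.

The weights $w_{0,r}\sim\mathcal N(0,\kappa^2I)$ and the uniform signs $a_r\in\{\pm1\}$ are drawn independently. The signs are not trained. With $\sigma$ the entrywise ReLU, put
$$\phi_r(w)=\frac{a_r}{\sqrt m}\,\sigma(Xw)\in\mathbb R^n,\qquad D(w)=\operatorname{diag}\big(\mathbb I\{w^\top x_i\ge0\}\big)_{i\in[n]}.$$

### 3.2 Masks and Updates

**Assumption 2.** The vectors $(m_{k,r}^1,\dots,m_{k,r}^p)\in\{0,1\}^p$ are i.i.d. over $(k,r)$ and independent of the initialization. Each coordinate has mean $\xi\in(0,1]$.

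Let $\theta$ be the probability that such a vector is nonzero, so that $\xi\le\theta\le p\xi$.

- *Bernoulli masks* have independent coordinates, so $\theta=1-(1-\xi)^p$.
- *Categorical masks* have exactly one nonzero coordinate, so $\xi=1/p$ and $\theta=1$.

In round $k$, worker $l$ starts from $w^l_{k,0,r}=w_{k,r}$ and takes $\tau$ steps:
$$e^l_{k,t}=y-\sum_r m^l_{k,r}\phi_r(w^l_{k,t,r}),\qquad w^l_{k,t+1,r}=w^l_{k,t,r}+\frac{\eta a_rm^l_{k,r}}{\sqrt m}X^\top D(w^l_{k,t,r})\,e^l_{k,t}.\tag{1}$$
Each neuron then averages over the workers that trained it:
$$w_{k+1,r}=w_{k,r}+\sum_l\alpha^l_{k,r}\,(w^l_{k,\tau,r}-w_{k,r}),\qquad \alpha^l_{k,r}=\frac{m^l_{k,r}}{\max\{1,\sum_{l'}m^{l'}_{k,r}\}}.\tag{2}$$
This is Algorithm 1 of LK with their gradient formula. The output of the whole network is $u_k=\xi\sum_r\phi_r(w_{k,r})$.

## 4 Convergence of the Whole Network

As in LK, let
$$H^\infty=\xi\,\mathbb E_{w\sim\mathcal N(0,I)}\big[D(w)XX^\top D(w)\big],$$
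with smallest eigenvalue $\lambda_0$ and largest eigenvalue $\lambda_{\max}$. We write $\mathbb E_M$ for the expectation over all masks, with the initialization fixed.

**Theorem 1.** *Under Assumptions 1 and 2 we have $\lambda_0>0$. Moreover, there is a constant $C_0$, depending only on $C$, for which the following holds. Let $\kappa>0$, $\delta\in(0,1)$ and $K,\tau\ge1$, and suppose that*
$$0<\eta\le\frac{\theta\lambda_0}{1000\,\xi n^2\tau},\qquad m\ge C_0\max\left\{\frac{(1+\kappa^{-2})\,\xi^2n^4}{\delta\,\theta^4\lambda_0^4},\ K^3,\ Kp\right\}.\tag{3}$$
*Then, with probability at least $1-\delta$ over the initialization, every $k\le K$ satisfies*
$$\mathbb E_M\|y-u_k\|_2^2\le(1-\eta\theta\tau\lambda_0)^k\,\|y-u_0\|_2^2+\nu\,\xi(1-\xi)\,n\kappa^2\tag{4}$$
*with $\nu=\theta$. For Bernoulli masks and $\tau=1$, one may also take $\nu=2\theta/(p\xi)$.*

The full proof is in Appendices A–D. It has the following outline.

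1. If the weights are close to their initial values, no choice of masks can move them far in one round. This yields a deterministic inequality for the loss after that round.
2. Used pathwise, the inequality keeps the weights close as long as the masks are typical.
3. Used in expectation, the same inequality gives (4) on the typical event.
4. Over $K$ rounds, the worst-case growth of the loss is outweighed by the small probability of an atypical round.

### 4.1 Result under Bernoulli Masks

**Corollary 1** (Theorem 3 of LK). *Let Assumption 1 hold, let the masks be Bernoulli, and let $\kappa\le1$. Suppose that*
$$m=\Omega\left(\frac K\delta\max\left\{\frac{n^4}{\kappa^2\xi\theta\lambda_0^4},\frac{nK^2B_1}{\kappa^2\theta\lambda_0^2},K^2p\right\}\right),\qquad \eta=O\left(\frac{\lambda_0}{\max\{n,p\}\,n\tau}\right).$$
*Then, with probability at least $1-\delta$, every $k\le K$ satisfies*
$$\mathbb E_M\|y-u_k\|_2^2\le\left(1-\tfrac14\eta\theta\tau\lambda_0\right)^k\|y-u_0\|_2^2+B_1,$$
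*where*
$$B_1=O\left(\frac{(1-\xi)^2n^3d}{m\lambda_0^2}+\frac{(\theta-\xi^2)n\kappa^2}{p}+\Big(1-\frac1\tau\Big)^2\theta^2(1-\xi)n\kappa^2\right).$$

*Proof.* Since $\xi\le\theta$, we have $\xi^2/\theta^4\le1/(\xi\theta)$. Also $1+\kappa^{-2}\le2\kappa^{-2}$. So the hypotheses imply (3).

If $\tau=1$, take $\nu=2\theta/(p\xi)$. Then $\nu\xi(1-\xi)=2\theta(1-\xi)/p\le2(\theta-\xi^2)/p$.

If $\tau\ge2$, take $\nu=\theta$. Then $\nu\xi(1-\xi)\le4(1-1/\tau)^2\theta^2(1-\xi)$. ∎

***Remark.*** Neither the middle term of the width nor the first term of $B_1$ was needed.

LK do not repeat the condition $\kappa\le1$ in their theorem, but it is a hypothesis of their Lemmas 22 and 23, on which their proof relies. For $\kappa>1$, Theorem 1 gives the same conclusion with $\kappa$ replaced by $1$ in the first width term. We do not claim that this term can tend to zero as $\kappa\to\infty$.

**Dropout, Multi-Sample Dropout and Multi-Worker IST.** At the scale $\kappa=n^{-1/2}$, the floors in (4) for these three methods are $\xi^2(1-\xi)$, $2\theta(1-\xi)/p$ and $\theta\xi(1-\xi)$, respectively. This recovers Corollaries 1–3 of LK.

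### 4.2 Result under Categorical Masks

Theorem 1 applies directly, with rate $1-\eta\tau\lambda_0$ and floor $(1-1/p)\,n\kappa^2/p$. In the parameters of LK's Theorem 4, it gives the following.

**Corollary 2.** *Let Assumption 1 hold and let the masks be categorical. Put $\gamma=(1-1/p)^{1/3}$ and $\kappa=\sqrt{n\lambda_{\max}}/\lambda_0$. Suppose that*
$$m=\Omega\left(\frac{n^5\tau^2K\lambda_{\max}}{\lambda_0^6\delta}\right),\qquad\eta=O\left(\frac{\lambda_0}{n^2}\min\Big\{\frac p{\gamma^2\tau},1\Big\}\right),\qquad K\le\tau\Big(\frac n{\lambda_0}\Big)^{5/2}.$$
*Then, with probability at least $1-\delta$, every $k\le K$ satisfies*
$$\mathbb E_M\|y-u_k\|_2^2\le\Big(\gamma+(1-\gamma)\big(1-\tfrac{\eta\lambda_0}2\big)^\tau\Big)^k\|y-u_0\|_2^2+\frac{\gamma\tau n\kappa^2\lambda_{\max}}{\lambda_0^2}.$$

*Proof.* The diagonal entries of $H^\infty$ equal $1/(2p)$. Hence $\lambda_{\max}/\lambda_0^2\ge1/\lambda_0\ge2p$ and $\kappa\ge1$. The width is $\Omega(K\tau^2(n/\lambda_0)^5/\delta)$, which dominates all three terms in (3).

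For $p\ge2$ we have $\gamma^2>1/2$, so the step size also satisfies (3). The claim follows from $1-\eta\tau\lambda_0\le(1-\eta\lambda_0/2)^\tau$ and $\gamma^3/p\le\gamma$.

For $p=1$, the method is gradient descent for $K\tau$ steps, and the remark at the end of Appendix B applies. ∎

LK state their Theorem 4 without a bound on $K$. Beyond the range above, our proof needs $m\ge C_0K^3$ in addition. The base case in their Appendix F contains a term proportional to $\sqrt{K^3/m}$, so at a fixed step size their argument also needs a width cubic in $K$.

## 5 Conclusion

At these step sizes, a round of masked training is a small perturbation of one noisy kernel step. A single inequality expressing this controls both the movement of the weights and the expected loss. We leave open whether a width linear in $K$ suffices for all $K$.

## A Notation and Preliminaries

**Scaling.** On $\mathbb R^n$ we use the normalized inner product $\langle v,v'\rangle=v^\top v'/n$ and its norm $\|v\|=\|v\|_2/\sqrt n$. Operator norms are unaffected. Put $e_k=y-u_k$, $c=10^{-3}$, and
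$$\epsilon=\frac{\theta\lambda_0}{\xi n},\quad h=\eta\tau n,\quad\beta=\xi h\epsilon=\eta\theta\tau\lambda_0,\quad R=16c\epsilon\kappa,\quad L=\epsilon m^{1/3},\quad V=\xi(1-\xi)\kappa^2.$$
Since $H^\infty_{ii}=\xi/2$, we have $\epsilon\le\theta/(2n)$. Condition (3) now reads
$$h\le c\epsilon,\qquad m\ge C_0\max\left\{\frac{1+\kappa^{-2}}{\delta\xi^2\epsilon^4},\,K^3,\,Kp\right\}.\tag{5}$$
For $C_0$ large enough, (5) implies
$$m\ge\max\Big\{n,\frac{C^2}{\kappa^2},\frac{36}\xi,\frac{18}{c\epsilon}\Big\},\qquad K\le\frac{m^{1/3}}{15},\qquad8\log m\le L\le\frac{m\epsilon^2}{64},\qquad\frac Km\le\frac\nu{100}.\tag{6}$$
The first two statements are immediate. For the others, $\epsilon\ge(C_0/m)^{1/4}$ gives $L\ge C_0^{1/4}m^{1/12}$ and $m^{2/3}\epsilon\ge100$. These yield the bounds on $L$, and also $100K/m\le\min\{\epsilon,1/p\}\le\nu$.

**Initialization.** The matrix $P=XX^\top/n$ satisfies $0\preceq P\preceq I$ and $|P_{ij}|\le1/n$. Define
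$$G_r=D(w_{0,r})\,P\,D(w_{0,r}),\qquad b_{ri}=\mathbb I\{|w_{0,r}^\top x_i|\le R\}.$$
Call the initialization *good* if the following hold:

- **(I1)** $\frac1m\sum_r(w_{0,r}^\top x_i)^2\le4\kappa^2$ for all $i$.
- **(I2)** $\frac1m\sum_rb_{ri}\le16c\epsilon$ for all $i$.
- **(I3)** $\frac\theta m\sum_rG_r\succeq\frac34\epsilon I$.
- **(I4)** $\|e_0\|\le\frac14c\,\xi\epsilon^2\kappa\sqrt m$.

**One round.** Write $\phi_{k,r}=\phi_r(w_{k,r})$. Suppressing $k$ on the left, define
$$N_r=\sum_l\alpha^l_{k,r},\qquad\zeta^l_r=\sum_{r'\ne r}(\xi-m^l_{k,r'})\phi_{k,r'},\qquad\bar\zeta_r=\sum_l\alpha^l_{k,r}\zeta^l_r.$$
The $N_r$ are independent Bernoulli variables with mean $\theta$. The vector $\zeta^l_r$ is the mask noise of worker $l$ with neuron $r$ left out. For all $l$ and $r$,
$$e^l_{k,0}=e_k+\zeta^l_r+(\xi-m^l_{k,r})\phi_{k,r}.\tag{7}$$
We measure the noise by
$$z_{rj}=\big(\bar\zeta_r^{(j)}\big)^2\ \text{ if }\tau=1,\qquad z_{rj}=\sum_l\alpha^l_{k,r}\big(\zeta_r^{l(j)}\big)^2\ \text{ if }\tau\ge2,$$
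and the movement of the weights by
$$\rho_k=\frac{2h}{\sqrt m}\sum_{s<k}\max_l\|e^l_{s,0}\|.$$

**Hoeffding's inequality** (Hoeffding, 1963). If $S$ is a sum of independent centered variables lying in intervals of lengths $\ell_r$, then $\mathbb P(|S|\ge x)\le2\exp(-2x^2/\sum_r\ell_r^2)$ for $x>0$.

## B Proof of Theorem 1

By Lemma 4, $\lambda_0>0$ and the initialization is good with probability at least $1-\delta$. Fix a good initialization.

Lemmas 1 and 2 give three facts that hold for arbitrary masks. First,
$$\|e_k\|\le3\kappa\sqrt m\,\exp(2hk).\tag{8}$$
Next, whenever $\rho_k\le R/2$,
$$\sum_r\big(\phi^{(i)}_{k,r}\big)^2\le9\kappa^2\quad\text{for all }i,\tag{9}$$
and
$$\|e_{k+1}\|^2\le\|e_k\|^2+\xi h\Big(-\frac2m\sum_r\big\langle e_k,G_r(N_re_k+\bar\zeta_r)\big\rangle+\frac\epsilon4\|e_k\|^2+\sum_{r,j}\pi_{rj}z_{rj}+\mu\Big).\tag{10}$$
Here $\mu=18(1-\xi)^2\kappa^2/(c\epsilon m)$. The numbers $\pi_{rj}\ge0$ depend only on the initialization and sum to at most $\epsilon/20$. By (5) and (6), $\mu\le\kappa^2$ and $\xi h\mu\le18V/m$.

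Put $T=6\kappa\sqrt L$. Call a round *typical* if
$$\frac1m\sum_rN_rG_r\succeq\frac\epsilon2I\qquad\text{and}\qquad|\zeta_r^{l(i)}|\le T\ \text{ for all }l,r,i.$$
Let $\mathcal T_k$ be the event that rounds $0,\dots,k-1$ are typical.

**Step 1: on $\mathcal T_k$ we have $\rho_k\le R/2$, for $k\le K$.** We argue by induction, starting from $\rho_0=0$. By the inductive hypothesis, (9) and (10) hold in every round $s<k$.

Since $0\preceq G_r\preceq I$, and $\bar\zeta_r=0$ when $N_r=0$, in a typical round we have
$$-2\langle e_s,G_r\bar\zeta_r\rangle\le N_r\langle e_s,G_re_s\rangle+T^2.$$
Also $z_{rj}\le T^2$. Hence (10) gives
$$\|e_{s+1}\|^2\le(1-\beta/4)\|e_s\|^2+2\xi hT^2.$$
Iterating and taking square roots gives $\|e_s\|\le(1-\beta/8)^s\|e_0\|+3T/\sqrt\epsilon$. By (7), (9) and $T/\sqrt\epsilon=6\kappa m^{1/6}$,
$$\|e^l_{s,0}\|\le\|e_s\|+T+3\kappa\le(1-\beta/8)^s\|e_0\|+30\kappa m^{1/6}.$$
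Sum over $s<k$, and use (I4) and (6):
$$\rho_k\le\frac{16\|e_0\|}{\xi\epsilon\sqrt m}+\frac{60h\kappa K}{m^{1/3}}\le4c\epsilon\kappa+4c\epsilon\kappa=\frac R2.$$

**Step 2: the expected loss on $\mathcal T_k$.** Fix earlier masks for which $\mathcal T_k$ holds. Let $\mathbb E_k$ average over all masks of round $k$, typical or not.

The vectors $\zeta^1_r,\dots,\zeta^p_r$ are centered and jointly independent of the masks of neuron $r$. By (9), their entries have variance at most $9V$. Therefore
$$\mathbb E_k\bar\zeta_r=0,\qquad\mathbb E_kz_{rj}\le\sum_l\mathbb E_k\big[\alpha^l_{k,r}\big]\,\mathbb E_k\big(\zeta_r^{l(j)}\big)^2\le9\theta V,$$
where for $\tau=1$ the first inequality uses convexity.

For Bernoulli masks, $\zeta^1_r,\dots,\zeta^p_r$ are also independent of one another. So for $\tau=1$ we get $\mathbb E_kz_{rj}\le9V\,\mathbb E_k\sum_l(\alpha^l_{k,r})^2$. With $S\sim\mathrm{Bin}(p,\xi)$,
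$$\mathbb E_k\sum_l(\alpha^l_{k,r})^2=\mathbb E\Big[\frac1S;\,S\ge1\Big]\le\mathbb E\Big[\frac2{S+1};\,S\ge1\Big]=\frac{2\,\mathbb P(\mathrm{Bin}(p+1,\xi)\ge2)}{(p+1)\xi}\le\frac{2\theta}{p\xi}.$$
The last step holds because two successes in $p+1$ trials require one among the first $p$.

Thus $\mathbb E_kz_{rj}\le9\nu V$ for either choice of $\nu$. Taking $\mathbb E_k$ in (10) and using (I3),
$$\mathbb E_k\|e_{k+1}\|^2\le(1-\beta)\|e_k\|^2+\tfrac12\beta\nu V+18V/m.$$
Since $\mathcal T_{k+1}\subseteq\mathcal T_k$, this iterates to
$$\mathbb E_M\big[\|e_k\|^2;\,\mathcal T_k\big]\le(1-\beta)^k\|e_0\|^2+\tfrac12\nu V+18KV/m.\tag{11}$$

**Step 3: the expected loss off $\mathcal T_k$.** Fix earlier masks for which $\mathcal T_s$ holds. In round $s$, consider the $pmn+n^2$ quantities
$$\frac{\zeta_r^{l(i)}}{3\kappa}\qquad\text{and}\qquad\frac n{\sqrt m}\sum_r(N_r-\theta)(G_r)_{ij}.$$
Each has the form required by Lemma 3, because of (9) and $|(G_r)_{ij}|\le1/n$. Since $1-\theta\le1-\xi$, each exceeds $2\sqrt L$ in absolute value with probability at most $2m(1-\xi)\exp(-2L)$.

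If none does, then $\|\frac1m\sum_r(N_r-\theta)G_r\|_F\le2\sqrt{L/m}\le\epsilon/4$, and (I3) shows that the round is typical. Summing over the first atypical round,
$$\mathbb P(\mathcal T_k^c)\le K(pmn+n^2)\cdot2m(1-\xi)\exp(-2L)\le4m^4(1-\xi)\exp(-2L).$$
Now use (8), together with $4hK\le L$ and $L\ge8\log m$:
$$\mathbb E_M\big[\|e_k\|^2;\,\mathcal T_k^c\big]\le36m^5(1-\xi)\kappa^2\exp(-L)\le V/m.\tag{12}$$

Add (11) and (12). Since $19K/m\le\nu/2$, we obtain $\mathbb E_M\|e_k\|^2\le(1-\beta)^k\|e_0\|^2+\nu V$. Multiplying by $n$ gives (4). ∎

***Remark.*** If $\xi=1$, then $N_r=1$, $\zeta^l_r=0$, $\mu=0$ and $e^l_{s,0}=e_s$. Inequality (10) and (I3) give $\|e_{s+1}\|^2\le(1-\beta)\|e_s\|^2$, and the term containing $K$ in Step 1 disappears. So (4) holds for every $k$, not only for $k\le K$.

## C Lemmas for Theorem 1

Both lemmas assume (5) and a good initialization. The masks are arbitrary.

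**Lemma 1.** *For all $k,l,r$ and $t\le\tau$,*
$$\|e^l_{k,t}-e^l_{k,0}\|\le2h\|e^l_{k,0}\|,\qquad\|w_{k,r}-w_{0,r}\|_2\le\rho_k,\qquad\|w^l_{k,t,r}-w_{0,r}\|_2\le\rho_{k+1},$$
*and (8) holds. If $\rho_k\le R/2$, then (9) holds and $\rho_{k+1}\le R$.*

*Proof.* Because the inputs have unit norm,
$$\|X^\top D(w)v\|_2\le n\|v\|,\qquad\|\phi_r(w)-\phi_r(w')\|\le\|w-w'\|_2/\sqrt m.$$
So a local step moves each weight by at most $\eta n\|e^l_{k,t}\|/\sqrt m$, and the residual by at most $\eta n\|e^l_{k,t}\|$. Hence $\|e^l_{k,t}\|\le(1+h/\tau)^\tau\|e^l_{k,0}\|\le2\|e^l_{k,0}\|$.

Summing over steps gives the first claim, and also $\|w^l_{k,t,r}-w_{k,r}\|_2\le\rho_{k+1}-\rho_k$. By (2), $w_{k+1,r}-w_{k,r}$ obeys the same bound. This proves the next two claims.

By (I1) and the triangle inequality, $\sum_r(\phi^{(i)}_{k,r})^2\le(2\kappa+\rho_k)^2$. The labels are bounded by $C\le\kappa\sqrt m$. So by Cauchy–Schwarz, both $\|e_k\|$ and $\|e^l_{k,0}\|$ are at most $\sqrt m\,(3\kappa+\rho_k)$. Consequently
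$$\rho_{k+1}\le\rho_k+2h(3\kappa+\rho_k).$$
This gives $3\kappa+\rho_k\le3\kappa(1+2h)^k$, and hence (8). If $\rho_k\le R/2$, then $\rho_k\le\kappa$. In that case (9) holds and $\rho_{k+1}\le R/2+8h\kappa\le R$. ∎

**Lemma 2.** *If $\rho_k\le R/2$, then (10) holds, with $\mu$ and $\pi_{rj}$ as described there.*

*Proof.* Write $e=e_k$. Since $\sigma$ is nondecreasing and $1$-Lipschitz, there is a diagonal matrix $\tilde D_r$ with entries in $[0,1]$ such that
$$\sigma(Xw_{k+1,r})-\sigma(Xw_{k,r})=\tilde D_rX(w_{k+1,r}-w_{k,r}).$$
Substituting (1) and (2) gives the exact identity
$$e_{k+1}=e-\frac{\xi h}m\sum_r\sum_l\sum_{t<\tau}\frac{\alpha^l_{k,r}}\tau A^l_{r,t}\,e^l_{k,t},\qquad A^l_{r,t}=\tilde D_r\,P\,D(w^l_{k,t,r}).\tag{13}$$

By Lemma 1, every weight of this round is within $R$ of its initial value. If $b_{ri}=0$, neuron $r$ therefore keeps its initial sign on $x_i$, and we may take $(\tilde D_r)_{ii}=D(w_{0,r})_{ii}$. Each $A=A^l_{r,t}$ thus satisfies
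$$\|A\|_{\rm op}\le1,\qquad|(A-G_r)_{ij}|\le(b_{ri}+b_{rj})/n.\tag{14}$$

We regard the terms of neuron $r$ in (13) as weighted triples $(A,v,\zeta)$.

- If $\tau\ge2$, the triples are $(A^l_{r,t},e^l_{k,t},\zeta^l_r)$, with weights $\alpha^l_{k,r}/\tau$.
- If $\tau=1$, then $A^l_{r,0}$ does not depend on $l$. We use the single triple $(A^1_{r,0},\sum_l\alpha^l_{k,r}e^l_{k,0},\bar\zeta_r)$, with weight $N_r$.

Let $\mathrm{Av}_r$ denote the weighted sum over these triples. In both cases
$$\mathrm{Av}_r[1]=N_r\le1,\qquad\mathrm{Av}_r[\zeta]=\bar\zeta_r,\qquad\mathrm{Av}_r\big[(\zeta^{(j)})^2\big]=z_{rj}.$$
Expanding the square in (13), and using convexity and $\xi\le1$,
$$\|e_{k+1}\|^2\le\|e\|^2+\frac{\xi h}m\sum_r\mathrm{Av}_r\big[-2\langle e,Av\rangle+h\|v\|^2\big].\tag{15}$$

Fix a triple of positive weight, and put $v_0=e+\zeta-(1-\xi)\phi_{k,r}$. By (7) and Lemma 1, $\|v-v_0\|\le2h\|v_0\|$. Put $\psi_r=(1-\xi)\|\phi_{k,r}\|$ and $Q_{ij}=2(e^{(i)})^2+(e^{(j)})^2+(\zeta^{(j)})^2$.

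The bracket in (15) equals $-2\langle e,G_r(e+\zeta)\rangle$ plus three errors.

- *Sign changes.* By (14),
$$-2\langle e,(A-G_r)(e+\zeta)\rangle\le\frac1{n^2}\sum_{i,j}(b_{ri}+b_{rj})Q_{ij}.$$
- *The neuron's own contribution.*
$$2(1-\xi)\langle e,A\phi_{k,r}\rangle\le c\epsilon\|e\|^2+\frac{\psi_r^2}{c\epsilon}.$$
- *Local drift and the quadratic term.*
$$-2\langle e,A(v-v_0)\rangle+h\|v\|^2\le6h(\|e\|+\|\zeta\|+\psi_r)^2\le18c\epsilon\,(\|e\|^2+\|\zeta\|^2+\psi_r^2).$$

Since $n^{-2}\sum_{i,j}Q_{ij}=3\|e\|^2+\|\zeta\|^2$, the three errors sum to at most
$$\frac1{n^2}\sum_{i,j}\omega_{rij}Q_{ij}+\frac{2\psi_r^2}{c\epsilon},\qquad\text{where }\ \omega_{rij}=b_{ri}+b_{rj}+18c\epsilon.$$
By (I2), $\frac1m\sum_r\omega_{rij}\le50c\epsilon=\epsilon/20$ for all $i,j$.

Now apply $\frac1m\sum_r\mathrm{Av}_r$. The terms in $e$ contribute at most $\frac{3\epsilon}{20}\|e\|^2\le\frac\epsilon4\|e\|^2$. The terms in $\zeta$ contribute $\sum_{r,j}\pi_{rj}z_{rj}$, where the numbers $\pi_{rj}=\frac1{mn^2}\sum_i\omega_{rij}$ sum to at most $\epsilon/20$. By (9), the terms in $\psi_r$ contribute at most $\mu$. This proves (10). ∎

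## D Auxiliary Results

The next lemma adds a factor $1-q$ to Hoeffding's bound. This is why the contribution (12) vanishes as $\xi\to1$.

**Lemma 3.** *Let $\chi_1,\dots,\chi_m$ be independent Bernoulli variables with mean $q$. Let $S=\sum_rg_r(\chi_r-q)$, where $\sum_rg_r^2\le1$. For $L\ge1$,*
$$\mathbb P\big(|S|>2\sqrt L\big)\le2m(1-q)\exp(-2L).$$

*Proof.* Let $S_r$ be the sum with its $r$-th term omitted. If $|S|>2\sqrt L$, then $\sum_r|\chi_r-q|\ge2$, and $|S_r|\ge\sqrt L$ for every $r$. Hence
$$\mathbb I\{|S|>2\sqrt L\}\le\frac12\sum_r|\chi_r-q|\;\mathbb I\{|S_r|\ge\sqrt L\}.$$
The two factors in each summand are independent. The first has mean $2q(1-q)$. By Hoeffding's inequality, the second has mean at most $2\exp(-2L)$. ∎

**Lemma 4.** *Under Assumption 1, $\lambda_0>0$. If (5) also holds, the initialization is good with probability at least $1-\delta$.*

*Proof.* Positivity is due to Du et al. (2019); we include the argument. Suppose that $v^\top H^\infty v=\xi\,\mathbb E\|X^\top D(w)v\|_2^2$ is zero. Then $X^\top D(w)v$ vanishes on every open cell cut out by the hyperplanes $x_i^\perp$. These hyperplanes are distinct, so for each $i$ some two cells are separated by $x_i^\perp$ alone. The values on those two cells differ by $\pm v^{(i)}x_i$. Hence $v=0$.

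We now bound the four failure probabilities.

- **(I1).** Each summand has mean $\kappa^2$ and variance $2\kappa^4$. Chebyshev's inequality and a union bound give $2n/(9m)$.
- **(I2).** Each $b_{ri}$ has mean and variance at most $2R/(\kappa\sqrt{2\pi})\le13c\epsilon$. The same argument gives $2n/(c\epsilon m)$.
- **(I3).** We have $\theta\,\mathbb EG_r=\theta H^\infty/(\xi n)\succeq\epsilon I$ and $\mathbb E\|\frac1m\sum_r(G_r-\mathbb EG_r)\|_F^2\le1/m$. Markov's inequality gives $16/(m\epsilon^2)$.
- **(I4).** The independent signs give $\mathbb E\|e_0\|^2\le C^2+\kappa^2$. Markov's inequality gives $16(1+C^2\kappa^{-2})/(c^2\xi^2\epsilon^4m)$.

Since $n\le1/\epsilon$, condition (5) makes each of these at most $\delta/4$ when $C_0$ is large enough. ∎
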